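\documentclass[11pt]{article}
\usepackage{fullpage,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\Lbar}{\overline{\Lambda}}
\newcommand{\Lhat}{\widehat{\Lambda}}

\title{\bf Learning with Average Smoothness:\\ The Price of Not Knowing the Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The class of average-smooth functions is defined through the data distribution, and is therefore hidden from the learner. Existing algorithms work with an empirical version of the class, and justify the substitution using covering numbers of the instance space. We ask what the substitution actually costs, and show that the cost can be bounded with no reference to geometry.

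In terms of risk, the cost is a universal constant. On every separable metric space and under every marginal, a single linear program followed by interpolation attains the uniform convergence rate of the hidden class up to a constant factor. This rate can also be estimated up to a constant factor from unlabeled data. Both facts follow from a deterministic symmetry: the discrepancy between two measures over average-smooth functions changes by a factor of at most $8$ when we switch the measure that defines the class.

In terms of smoothness, the cost is a factor of $\frac12\ln n+\Theta(\ln\ln n)$. With high probability, every labeling of an $n$-point sample has an exact interpolant whose true average smoothness exceeds the empirical one by at most this factor. This holds in any dimension, and is tight already on the real line. A linear interpolation rule achieves $O(\log n)$ for labels in an arbitrary normed space.
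\end{abstract}

\section{Introduction}

Guarantees for nonparametric regression are usually phrased in terms of a Lipschitz or H\"older constant. Such a constant is set by the steepest part of a function, even if the data never go there. \citet{AGK} proposed to measure the slope at each point separately and to average it under the marginal distribution $\mu$. For the resulting classes, \citet{HKK23} obtained nearly optimal realizable rates, and \citet{HKK24} gave an agnostic uniform convergence bound together with a polynomial-time algorithm that attains it. The relation to bounded variation on the line was studied by \citet{EK25}.

An unusual feature of this setting is that the learner, who does not know $\mu$, cannot tell which functions belong to the class. The algorithms above get around this by finding labels that are smooth on average \emph{over the sample}, and extending them to the whole space. One then has to show that the extension is smooth on average under $\mu$, although the labels were chosen after the sample was seen. \citet{AGK} call this task adversarial extension. In spaces of doubling dimension $d$, they lose a constant factor if the labels may be perturbed, and a factor of $2^{O(d)}\mathrm{polylog}(n)$ when binary labels are extended exactly. The procedure used by \citet{HKK23,HKK24} discards a $\gamma$ fraction of the sample, passes to a net, and loses a factor of $5$ once $n$ exceeds roughly a covering number of the space divided by $\gamma$.

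All of these arguments pay for the worst-case geometry of the space. Consequently, they compare the algorithm with a particular upper bound on the complexity of the class, and say nothing when the class under the actual marginal is simpler than that bound suggests. They are vacuous if the dimension is much larger than $\log n$, or if the space is not totally bounded. Some curse of dimensionality is of course inherent in learning smooth functions. Our question is whether the hidden class adds one of its own:
\begin{center}
\emph{For a given distribution on an arbitrary metric space, what is the price of not knowing the class?}
\end{center}

\subsection{Our Contributions.}

The following results hold for every probability measure on every separable metric space, and all of their constants are universal.

\begin{itemize}
\item \textbf{The hidden and the empirical class generalize equally well (Theorems~\ref{thm:sym} and~\ref{thm:est}).}
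On every sample, the uniform deviations of the two classes are within a factor of $8$ of each other. Moreover, a linear program on unlabeled data estimates the Rademacher complexity $\Rad$ of the hidden class, up to a constant factor and an additive $O(n^{-1/2})$.

\item \textbf{Efficient learning at the rate of the given marginal (Theorem~\ref{thm:alg}).}
Risk minimization over the empirical class, with no trimming and no net, runs in polynomial time and has agnostic excess risk $O(\Rad+\sqrt{\log(1/\delta)/n})$. Thus every bound on the uniform convergence rate under a given marginal is also a guarantee for one fixed efficient algorithm.

\item \textbf{The sharp cost of exact interpolation (Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:banach}).}
Adversarial real labels can be extended exactly at a loss of $\frac12\ln n+O(\ln\ln n)$ in average smoothness. Both the leading constant and the order of the second term are optimal. If a $\gamma$ fraction of the labels may be changed, the optimal loss is $(\frac12+o(1))\ln(1/\gamma)$. For labels in a normed space it is $\Theta(\log n)$.
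\end{itemize}

\section{Preliminaries}

\paragraph{Setting.}
Let $(\Omega,\rho)$ be a separable metric space. Functions and probability measures on $\Omega$ are Borel, $\mu(f)$ stands for $\int f\,d\mu$, and $B(x,r)$ is a closed ball. A sample $S=(X_i,Y_i)_{i=1}^n$, $n\ge2$, is drawn i.i.d.\ from a distribution $\Dcal$ on $\Omega\times[0,1]$ with marginal $\mu$, and $\mu_n$ is the empirical measure of the $X_i$. The true and empirical risks are $L_\Dcal(f)=\E|f(X)-Y|$ and $L_S(f)=\frac1n\sum_i|f(X_i)-Y_i|$. Confidence parameters $\delta$ lie in $(0,1)$.

\subsection{Average smoothness \citep{AGK,HKK23}.}

The slope of $f$ at $x$, its average, and the associated class are
\[
\Lambda_f(x)=\sup_{z\ne x}\frac{|f(x)-f(z)|}{\rho(x,z)}~,\qquad
\Lbar_f(\mu)=\mu(\Lambda_f)~,\qquad
\Fcal_H(\mu)=\{f:\Omega\to[0,1]\,:\,\Lbar_f(\mu)\le H\}~,
\]
where $H>0$. For $\beta\in(0,1]$ the function $\rho^\beta$ is again a metric. Hence all of our results apply to average H\"older smoothness of any exponent, with the same constants.

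A \emph{labeling} is a function $y:\{X_1,\dots,X_n\}\to[0,1]$. Its empirical slopes and empirical smoothness are
\[
w_i=\max_{j:X_j\ne X_i}\frac{|y(X_i)-y(X_j)|}{\rho(X_i,X_j)}~,\qquad \Lhat_y=\frac1n\sum_{i=1}^n w_i~.
\]
Empty maxima and the ratio $0/0$ are taken to be $0$.

\paragraph{Minimum slope extension.}
For a finite set $A\subseteq\Omega$ and $y:A\to[0,1]$, the pointwise minimum slope extension (PMSE) of \citet{AGK}, which is related to a construction of \citet{Oberman}, can be written as
\begin{equation}\label{eq:pmse}
f(x)=\min_{u\in A}\{y(u)+G(x)\rho(x,u)\}~,\qquad\text{where}\quad
G(x)=\max_{u,v\in A}\frac{y(v)-y(u)}{\rho(x,u)+\rho(x,v)}~.
\end{equation}
It extends $y$, its slope is $G$, and no extension has a smaller slope at any point. When $A$ is the sample, $G(X_i)=w_i$. (These facts are contained in Lemma~\ref{lem:reg} below.) It follows that the restrictions to the sample of the \emph{empirical class} $\Fcal_H(\mu_n)$ are exactly the labelings with $\Lhat_y\le H$.

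\paragraph{Discrepancy and complexity.}
For probability measures $\mu,\nu$ let
\[
\Delta_H(\mu,\nu)=\sup_{f\in\Fcal_H(\mu)}|\mu(f)-\nu(f)|~.
\]
The first argument determines the class. The absolute value may be dropped, as the class is closed under $f\mapsto1-f$. If $K\ge1$ and $h\in\Fcal_{KH}(\mu)$ then $h/K\in\Fcal_H(\mu)$, so
\begin{equation}\label{eq:scale}
|\mu(h)-\nu(h)|\le K\Delta_H(\mu,\nu)\qquad\text{for all }K\ge1,~h\in\Fcal_{KH}(\mu)~.
\end{equation}
With independent uniform signs $\sigma_i$, the Rademacher complexity of the hidden class is\footnote{Measurability is not an issue. The slope $\Lambda_f(x)=\sup_{u\ne v}|f(v)-f(u)|/(\rho(x,u)+\rho(x,v))$ is lower semicontinuous. By Lemma~\ref{lem:reg} with $r=0$, $A=\{\Lambda_f\le T\}\cup\{X_1,\dots,X_n\}$ and $T\to\infty$, our suprema over $\Fcal_H(\mu)$ may be restricted to Lipschitz functions, so they are lower semicontinuous in the sample.}
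\[
\Rad=\Rad(\mu,H)=\E\sup_{f\in\Fcal_H(\mu)}\frac1n\sum_{i=1}^n\sigma_if(X_i)~.
\]
The standard symmetrization and contraction inequalities \citep{VW,MRT} give
\begin{gather}
\E\Delta_H(\mu,\mu_n)\le2\Rad~,\qquad \Rad\le2\E\Delta_H(\mu,\mu_n)+\frac1{2\sqrt n}~,\label{eq:symm}\\
\E\sup_{f\in\Fcal_{KH}(\mu)}\big(L_\Dcal(f)-L_S(f)\big)\le2K\Rad\qquad(K\ge1)~.\label{eq:contr}
\end{gather}
When $K=1$ and $Y$ is a fair bit independent of $X$, the left side of \eqref{eq:contr} equals $\Rad$. So $\Rad$ is, up to a factor of $2$, the agnostic uniform convergence rate under the marginal $\mu$.

\section{Generalization bounds}

The classes $\Fcal_H(\mu)$ and $\Fcal_H(\nu)$ can be very different even when $\mu$ and $\nu$ are close: a member of one may have infinite average slope under the other measure. Our first result shows that they nevertheless detect the same discrepancy.

\begin{theorem}\label{thm:sym}
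Let $\mu,\nu,\pi$ be probability measures on $\Omega$, and let $\Delta=\Delta_H(\mu,\nu)$.
\begin{enumerate}
\item[(a)] For every $f\in\Fcal_H(\nu)$ and $\eta>0$ there is $g\in\Fcal_{(1+\eta)H}(\mu)$ with
\[
\norm{f-g}_{L_1(\nu)}\le(1+1/\eta)\Delta~,\qquad \norm{f-g}_{L_1(\mu)}\le(1+\eta)(1+1/\eta)\Delta~.
\]
\item[(b)] $\Delta_H(\nu,\pi)\le8\Delta_H(\mu,\nu)+4\Delta_H(\mu,\pi)$. In particular,
\[
\tfrac18\Delta_H(\mu,\nu)\le\Delta_H(\nu,\mu)\le8\Delta_H(\mu,\nu)~.
\]
\end{enumerate}
\end{theorem}

For $\nu=\mu_n$, this says that on every sample, uniform convergence over the hidden class is equivalent to uniform convergence over the empirical class. The idea of the proof is to use the slope itself as a test function. We regularize $\Lambda_f$ at a scale $r$, obtaining a function $G_r$ whose own slope is at most $G_r/r$. Then $\mu(G_r)-\nu(G_r)$ is bounded by a small multiple of $\mu(G_r)$, which can be absorbed.

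\begin{remark}[Gradients do not have this property]
Let $\mu$ be uniform on $[0,1]$. The $C^1$ functions $f:[0,1]\to[0,1]$ with $\mu(|f'|)\le H$ have variation at most $H$, so their uniform deviation is $O(H/\sqrt n)$. Those with $\mu_n(|f'|)\le H$ have uniform deviation $1$, as narrow bumps centered at the sample points show. Theorem~\ref{thm:sym} thus depends on the slope being a supremum over the whole space.
\end{remark}

We next show that the complexity of the hidden class can be read off the data.

\begin{theorem}\label{thm:est}
Let $\mu_n,\mu_n'$ be the empirical measures of two independent samples of size $n$ from $\mu$. Put $\widehat\Delta=\Delta_H(\mu_n',\mu_n)$ and $\xi=\sqrt{\ln(5/\delta)/n}$. With probability at least $1-\delta$,
\[
\Rad\le6\widehat\Delta+11\xi\qquad\text{and}\qquad\widehat\Delta\le24\Rad+12\xi~.
\]
\end{theorem}

\begin{remark}[Computing the estimate]
By the PMSE, slopes in the definition of $\widehat\Delta$ may be computed within the pooled sample. Hence $\widehat\Delta$ is the value of a linear program with $O(n)$ variables and $O(n^2)$ constraints. It is an analog of the maximum discrepancy of \citet{BBL}, in which the class is known and fixed in advance.
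\end{remark}

\section{Efficient learning under every marginal}

Consider the following algorithm, which is given $H$ and the sample.
\begin{enumerate}
\item Find a labeling $y$ that minimizes $\sum_i|y(X_i)-Y_i|$ subject to $\Lhat_y\le2H$.
\item Return the PMSE $\widehat f$ of $y$, as in \eqref{eq:pmse}.
\end{enumerate}
The first step is the linear program of \citet{HKK24} with a smaller smoothness budget. It has $O(n)$ variables and $O(n^2)$ constraints, and $\widehat f(x)$ can then be evaluated in $O(n^2)$ time. The output minimizes $L_S$ over $\Fcal_{2H}(\mu_n)$, and this is the only property we use.

\begin{theorem}\label{thm:alg}
For every separable metric space, every $H>0$ and every distribution $\Dcal$ with marginal $\mu$, with probability at least $1-\delta$,
\[
L_\Dcal(\widehat f)\le\inf_{f\in\Fcal_H(\mu)}L_\Dcal(f)+36\,\Rad(\mu,H)+12\sqrt{\frac{\ln(1/\delta)}n}~.
\]
\end{theorem}

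\begin{remark}[Covering numbers]
Suppose that $\Omega$ is partitioned into $N$ cells of diameter at most $t$ and one cell of $\mu$-mass at most $\eps$. On this partition, the expected total variation distance between $\mu$ and $\mu_n$ is at most $\frac12\sqrt{(N+1)/n}$. Couple $X\sim\mu$ and $X'\sim\mu_n$ so that they share a cell as often as possible. Since $|f(X)-f(X')|\le\Lambda_f(X)\rho(X,X')$, we get
\[
\E\Delta_H(\mu,\mu_n)\le Ht+\eps+\tfrac12\sqrt{(N+1)/n}~.
\]
By separability, $\Rad\to0$ for every $\mu$. If $\Omega$ has covering numbers $\Ncal_\Omega(\cdot)$, Theorem~\ref{thm:alg} gives excess risk $\eps$ from $O((\Ncal_\Omega(c\eps/H)+\log(1/\delta))/\eps^2)$ examples, for a universal $c>0$. This special case is the algorithmic guarantee of \citet{HKK24} without its logarithmic factors.
\end{remark}

\begin{remark}[Feasibility of the comparator]
The analysis of \citet{HKK24} rests on their Proposition~1 (arXiv version), which states that $\Lhat_f\le5\log^2(2n/\delta)\Lbar_f(\mu)$ with probability $1-\delta$. As stated, this fails for very small $\delta$. Take $T\ge1$ and $p=1/(4nT)$, give the points of $\Omega=\{0,p,2\}$ masses $p,p,1-2p$, and let $f$ be the indicator of $\{0\}$. Then $\Lbar_f(\mu)\le3$. With probability at least $n(n-1)p^2(1-2p)^{n-2}\ge1/(64T^2)$ both light points are sampled, and then $\Lhat_f\ge8T$. Our proof does not need the comparator to be feasible, only some function close to it.
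\end{remark}

\begin{remark}[Choice of benchmark]
Theorem~\ref{thm:alg} compares with the uniform convergence rate under $\mu$. No algorithm can similarly compete with the best learner that is told $\mu$; see \citet{DKRZ} for a related phenomenon. Let $H=1$ and $\Omega=[2q]^D$ with the normalized Hamming metric, and split each coordinate at random into halves $A_j,B_j$. Let $Y$ be a fair bit, and let $X$ be uniform on $\prod_jA_j$ if $Y=0$ and on $\prod_jB_j$ otherwise. A $1$-Lipschitz function has zero risk. As $q\to\infty$, any $n+1$ examples become indistinguishable from uniform points with independent labels, so every learner has expected risk at least $\frac12-o(1)$ for some split.

On the other hand, by Lemma~\ref{lem:reg} each $f\in\Fcal_1(\mu)$ is $r$-close in $L_1(\mu)$ to a $\frac1{2r}$-Lipschitz function. By bounded differences, the latter has standard deviation $O(1/(r\sqrt D))$ on each of the two products. A learner who knows $\mu$ can therefore fit two constants and have expected excess risk $O(n^{-1/2}+D^{-1/4})$, whatever the labels are.
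\end{remark}

\section{Exact interpolation}

Theorem~\ref{thm:sym} shows that an empirically smooth function is near a truly smooth one, which is informative once uniform convergence has set in. We now show that the interpolant is itself smooth at every sample size, including sizes at which learning is impossible.

\begin{theorem}\label{thm:upper}
For every $\mu$, with probability at least $1-\delta$, the PMSE $f$ of every labeling $y$ satisfies
\[
\Lbar_f(\mu)\le\big(K+5\ln(K+1)+19\big)\,\Lhat_y~,\qquad\text{where}\quad K=\frac12\ln\frac n{2\delta}~.
\]
More generally, fix an integer $2\le s\le n$. Let $f$ be the PMSE of the labels that remain after discarding the (at most $s-1$) points whose $w_i$ exceeds the $s$-th largest value. Then the same statement holds with $K=\frac12\ln\frac ns+\frac1s\ln\frac1\delta$.
\end{theorem}

Since the bound is uniform over labelings, it applies to our algorithm and gives $\Lbar_{\widehat f}(\mu)\le(1+o(1))H\ln(n/\delta)$.

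We outline the proof. A point where the interpolant is steep is witnessed by a \emph{pair} of sample points, both of which have large empirical slope. Suppose there are $k$ such sample points. A greedy matching among them covers the steep region by at most $k/2$ balls, inside which every sample point is fairly steep. A compression argument shows that each ball can hide only about $(\ln n)/n$ mass from the sample. The next theorem shows that this accounting is tight.

\begin{theorem}\label{thm:lower}
Let $\Omega=\reals$ with $\rho(x,z)=|x-z|^\beta$ for any $\beta\in(0,1]$. Let $n$ exceed a universal constant, and let $s=0$ or $1\le s\le e^{-8}n$. There is a finitely supported $\mu$ such that, with probability at least $1/2$, some binary labeling $y$ with $\Lhat_y>0$ has the following property. Every $f$ with $\sum_i|f(X_i)-y(X_i)|\le s$ satisfies
\[
\frac{\Lbar_f(\mu)}{\Lhat_y}\ge
\begin{cases}
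\frac12\ln n+\frac12\ln\ln n-5, & s=0,\\[2pt]
\frac12\ln(n/s)-4, & s\ge1.
\end{cases}
\]
\end{theorem}

At constant confidence, then, the worst-case loss over all metric probability spaces is $\frac12\ln n+\Theta(\ln\ln n)$, and the line is as bad as any other space.

The PMSE relies on the order of the real line, and is not linear in the labels. Neither feature is needed for a logarithmic loss. For labels in a normed space, define $\Lambda_f$, $w_i$ and $\Lhat_y$ using the norm. Let
\begin{equation}\label{eq:linear}
I_\tau(x)=\Big\{i:\rho(x,X_i)\le\tau\min_j\rho(x,X_j)\Big\}~,\qquad
f(x)=\int_2^3\frac1{|I_\tau(x)|}\sum_{i\in I_\tau(x)}y(X_i)\,d\tau~.
\end{equation}
Thus $f(x)$ is an average of the labels of the approximate nearest neighbors of $x$.

\begin{theorem}\label{thm:banach}
There is a universal constant $C$ such that for every $\mu$, the following holds with probability at least $1-\delta$. For every normed space and every labeling $y$ with values in it, the function $f$ of \eqref{eq:linear} extends $y$ and satisfies $\Lbar_f(\mu)\le C\ln(n/\delta)\,\Lhat_y$.
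\end{theorem}

\begin{remark}[Lipschitz extension]
Extending a Banach-valued Lipschitz map from $n$ points costs a factor of $O(\log n)$ \citep{JLS}, and indeed $O(\log n/\log\log n)$ \citep{LN}. Averaging over a random radius so that logarithms of ball sizes telescope is a known device in this area \citep{CKR,LN,BB}. One might expect this cost to multiply the sampling cost, giving $\log^2n$. The point of Theorem~\ref{thm:banach} is that they add: the first arises in balls with many sample points, and the second in balls with few.
\end{remark}

\section{Proofs}

\subsection{The regularized slope}

Let $\emptyset\ne A\subseteq\Omega$, $y:A\to[0,1]$ and $r\ge0$. If $r=0$, assume that $y$ is Lipschitz. Define
\[
G_r(x)=\sup_{u,v\in A}\frac{y(v)-y(u)}{\rho(x,u)+\rho(x,v)+2r}~,\qquad
g_r(x)=\inf_{u\in A}\big\{y(u)+G_r(x)(\rho(x,u)+r)\big\}~.
\]
Then $0\le G_r<\infty$, and $g_0$ is the PMSE. For $r=0$, parts (a)--(c) below are the properties established by \citet{AGK}. Part (d) is what drives Theorems~\ref{thm:sym}--\ref{thm:alg}.

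\begin{lemma}\label{lem:reg}
The following hold.
\begin{enumerate}
\item[(a)] $g_r$ takes values in $[0,1]$, and $|g_r-y|\le rG_r$ on $A$.
\item[(b)] $\Lambda_{g_r}\le G_r$.
\item[(c)] $G_r\le\Lambda_f$ for every extension $f$ of $y$. For $x\in A$, $G_0(x)=\sup_{z\in A\setminus\{x\}}|y(x)-y(z)|/\rho(x,z)$.
\item[(d)] If $r>0$, then $h_r:=2rG_r$ takes values in $[0,1]$ and $\Lambda_{h_r}\le2G_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G=G_r$, $g=g_r$ and $D_x=D_x(u,v)=\rho(x,u)+\rho(x,v)+2r$. We first show that
\begin{equation}\label{eq:dual}
g(x)=\sup_{v\in A}\big\{y(v)-G(x)(\rho(x,v)+r)\big\}~.
\end{equation}
The left side minus the right side is $\inf_{u,v}\{G(x)D_x-(y(v)-y(u))\}\ge0$. If $G(x)=0$, then $y$ is constant and the infimum is $0$. Otherwise, a pair with ratio $q=(y(v)-y(u))/D_x>0$ has $D_x\le1/q$, so the infimum is at most $(G(x)-q)/q$. Letting $q\to G(x)$ proves \eqref{eq:dual}.

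(a) The definition gives $g\ge0$, and \eqref{eq:dual} gives $g\le1$. For $x\in A$, take $u=x$ in the former and $v=x$ in the latter.

(b) Suppose $G(x)\le G(z)$. Replacing $G(z)$ by $G(x)$ in the two formulas for $g(z)$ gives
\begin{align*}
g(z)&\ge\inf_u\{y(u)+G(x)(\rho(z,u)+r)\}\ge g(x)-G(x)\rho(x,z)~,\\
g(z)&\le\sup_v\{y(v)-G(x)(\rho(z,v)+r)\}\le g(x)+G(x)\rho(x,z)~.
\end{align*}
Hence $|g(x)-g(z)|\le\min\{G(x),G(z)\}\rho(x,z)$ for all $x,z$.

(c) Passing through the value $f(x)$ gives $y(v)-y(u)\le\Lambda_f(x)(\rho(x,u)+\rho(x,v))$. For $x\in A$ the same holds with the slope computed within $A$. Pairs with $x\in\{u,v\}$ give the reverse inequality for $G_0(x)$.

(d) Since $D_x\ge2r$, we have $h_r\le1$. Fix a pair with $a=y(v)-y(u)\ge0$. As $|D_x-D_z|\le2\rho(x,z)$,
\[
\left|\frac{2ra}{D_x}-\frac{2ra}{D_z}\right|=\frac a{D_x}\cdot\frac{2r}{D_z}\cdot|D_x-D_z|\le2G(x)\rho(x,z)~.
\]
The bound does not depend on the pair, so it also holds for the suprema $h_r(x)$ and $h_r(z)$.
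\end{proof}

To \emph{regularize $f$ at scale $r>0$} will mean to apply the lemma with $A=\Omega$ and $y=f$. This produces $G$ and two $[0,1]$-valued functions $g$ and $h=2rG$, such that everywhere on $\Omega$
\begin{equation}\label{eq:reg}
|f-g|\le rG~,\qquad\Lambda_g\le G\le\Lambda_f~,\qquad\Lambda_h\le2G~.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sym}}

If $\Delta=0$, then $\mu$ and $\nu$ agree on bounded Lipschitz functions, so $\mu=\nu$ and both claims are trivial. Assume $\Delta>0$.

(a) Regularize $f\in\Fcal_H(\nu)$ at scale $r=(1+1/\eta)\Delta/H$. Then $\nu(G)\le H$, and $M:=\mu(G)\le1/(2r)$ is finite. We claim that $M\le(1+\eta)H$. We may assume $M\ge H/2$. Since $\Lbar_h(\mu)\le2M$, \eqref{eq:scale} gives
\[
2r(M-H)\le\mu(h)-\nu(h)\le\frac{2M}H\Delta~.
\]
That is, $(1+1/\eta)(M-H)\le M$, which is the claim. By \eqref{eq:reg}, $g\in\Fcal_{(1+\eta)H}(\mu)$, and the distance between $f$ and $g$ is at most $rH$ in $L_1(\nu)$ and at most $rM$ in $L_1(\mu)$.

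(b) Keep this construction with $\eta=1$, so that $r=2\Delta/H$, $g\in\Fcal_{2H}(\mu)$ and $h\in\Fcal_{4H}(\mu)$. Let $\Delta'=\Delta_H(\mu,\pi)$. Applying \eqref{eq:scale} to $h$ gives $r\pi(G)\le rM+2\Delta'\le4\Delta+2\Delta'$. Therefore
\begin{align*}
|\nu(f)-\pi(f)|&\le r\nu(G)+|\nu(g)-\mu(g)|+|\mu(g)-\pi(g)|+r\pi(G)\\
&\le2\Delta+2\Delta+2\Delta'+(4\Delta+2\Delta')=8\Delta+4\Delta'~.
\end{align*}
For the last assertion, take $\pi=\mu$, and then exchange the roles of $\mu$ and $\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

Let $\Delta=\Delta_H(\mu,\mu_n)$ and $\Delta'=\Delta_H(\mu,\mu_n')$. By McDiarmid's inequality, each of the three events
\[
\Delta\le\E\Delta+\xi~,\qquad\Delta'\le\E\Delta+\xi~,\qquad\Delta\ge\E\Delta-\xi
\]
fails with probability at most $e^{-2n\xi^2}\le\delta/5$. On the first two, Theorem~\ref{thm:sym}(b) and \eqref{eq:symm} give $\widehat\Delta\le8\Delta'+4\Delta\le24\Rad+12\xi$.

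For the other bound, condition on the first sample and pick $f\in\Fcal_H(\mu)$ with $\mu(f)-\mu_n(f)\ge\Delta-\xi$. Regularize $f$ at scale $r=\xi/H$, and let $\ell=\max\{g-h/2,0\}$. By \eqref{eq:reg},
\[
f-2rG\le\ell\le f\qquad\text{and}\qquad\Lambda_\ell\le2G~.
\]
The functions $h$ and $\ell$ do not depend on the second sample. By Hoeffding's inequality, each of the events $\mu_n'(h)\le\mu(h)+\xi$ and $\mu_n'(\ell)\ge\mu(\ell)-\xi$ fails with probability at most $\delta/5$. The former implies $\mu_n'(G)\le3H/2$, and hence $\ell\in\Fcal_{3H}(\mu_n')$. On all five events, \eqref{eq:scale} now yields
\[
3\widehat\Delta\ge\mu_n'(\ell)-\mu_n(\ell)\ge\big(\mu(f)-2rH-\xi\big)-\mu_n(f)\ge\Delta-4\xi\ge\E\Delta-5\xi~.
\]
By \eqref{eq:symm}, $\Rad\le6\widehat\Delta+10\xi+1/(2\sqrt n)\le6\widehat\Delta+11\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

Fix $f^*\in\Fcal_H(\mu)$ whose risk is within $\frac12\sqrt{\ln(1/\delta)/n}$ of the infimum. Let
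\[
\Delta=\Delta_H(\mu,\mu_n)~,\qquad U=\sup_{f\in\Fcal_{4H}(\mu)}\big(L_\Dcal(f)-L_S(f)\big)~.
\]
We first show that
\begin{equation}\label{eq:feas}
L_S(\widehat f)\le L_S(f^*)+2\Delta~.
\end{equation}
If $\Delta=0$, then $\mu_n=\mu$ and $f^*$ is feasible. Otherwise regularize $f^*$ at scale $r=\Delta/H$, obtaining $G^*,g^*,h^*$. Since $h^*\in\Fcal_{2H}(\mu)$, \eqref{eq:scale} gives $2r\mu_n(G^*)\le2rH+2\Delta$, that is, $\mu_n(G^*)\le2H$. So $g^*\in\Fcal_{2H}(\mu_n)$ and $\norm{f^*-g^*}_{L_1(\mu_n)}\le2\Delta$, which proves \eqref{eq:feas}.

Next apply Theorem~\ref{thm:sym}(a) to $\widehat f\in\Fcal_{2H}(\mu_n)$ with $\eta=1$. Since $\Delta_{2H}(\mu,\mu_n)\le2\Delta$, we obtain $g\in\Fcal_{4H}(\mu)$ within $4\Delta$ of $\widehat f$ in $L_1(\mu_n)$ and within $8\Delta$ in $L_1(\mu)$. Hence
\[
L_\Dcal(\widehat f)\le L_\Dcal(g)+8\Delta\le L_S(g)+U+8\Delta\le L_S(\widehat f)+U+12\Delta\le L_\Dcal(f^*)+Z~,
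\]
where $Z=14\Delta+U+L_S(f^*)-L_\Dcal(f^*)$. By Eqs.~(\ref{eq:symm}) and~(\ref{eq:contr}), $\E Z\le28\Rad+8\Rad$. Replacing one example changes $Z$ by at most $16/n$. By McDiarmid's inequality, $Z\le36\Rad+16\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$. It remains to note that $16/\sqrt2+1/2<12$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We start by bounding the mass that a union of balls around sample points can hide. Conditioning on the centers is the sample compression argument of \citet{LW}. Describing each radius by a further sample point would double the leading term, so we describe the radii by rounded masses.

\begin{lemma}\label{lem:balls}
Let $\theta\in(0,1/2)$. With probability at least $1-\delta$, for every $m\ge1$ and every union $W$ of $m$ closed balls centered at distinct sample points,
\[
(1-2\theta)\,n\mu(W)\le m\ln\frac{81n}m+n\mu_n(W)\ln\frac1\theta+\ln\frac1\delta~.
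\]
\end{lemma}

\begin{proof}
Fix $I=\{i_1<\dots<i_m\}\subseteq[n]$ and a vector $a$ of $m$ nonnegative integers with sum $|a|$. Let $V_0=\emptyset$ and $V_j=V_{j-1}\cup B(X_{i_j},r_j)$, where $r_j\ge0$ is the least radius for which
\[
n\mu\big(B(X_{i_j},r_j)\setminus V_{j-1}\big)\ge a_j~.
\]
By right continuity, a least radius exists whenever some radius works. Call $(I,a)$ admissible if this happens at every step. In that case $n\mu(V_m)\ge|a|$, and we let $N(I,a)$ be the number of $i\notin I$ with $X_i\in V_m$. Admissibility and the set $V_m$ depend only on $(X_i)_{i\in I}$. Conditionally on these points, for an admissible pair,
\[
\E\,\theta^{N(I,a)}=\big(1-(1-\theta)\mu(V_m)\big)^{n-m}\le e^{m-(1-\theta)|a|}~.
\]
Define
\[
Q=\sum_{m=1}^n\Big(\frac{\theta m}{4e^2n}\Big)^m\sum_{\substack{(I,a)\text{ admissible}\\|I|=m}}\theta^{N(I,a)}e^{(1-2\theta)|a|}~.
\]
There are at most $(en/m)^m$ sets $I$ of size $m$, and $\sum_ae^{-\theta|a|}=(1-e^{-\theta})^{-m}\le(2/\theta)^m$. Thus $\E Q\le\sum_{m\ge1}2^{-m}=1$. By Markov's inequality, with probability at least $1-\delta$ every term of $Q$ is at most $1/\delta$. Then every admissible pair satisfies
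\begin{equation}\label{eq:code}
(1-2\theta)|a|\le m\ln\frac{4e^2n}m+\big(m+N(I,a)\big)\ln\frac1\theta+\ln\frac1\delta~.
\end{equation}

Now let $W=B_1\cup\dots\cup B_m$, with $B_j$ centered at $X_{i_j}$. Choose $a_j=\lfloor n\mu(B_j\setminus V_{j-1})\rfloor$ successively. Then $r_j$ exists and is at most the radius of $B_j$. So $(I,a)$ is admissible and $V_j\subseteq B_1\cup\dots\cup B_j$ for all $j$. It follows that $m+N(I,a)\le n\mu_n(W)$ and
\[
n\mu(W)\le\sum_jn\mu(B_j\setminus V_{j-1})\le|a|+m~.
\]
Substituting into \eqref{eq:code} and using $4e^3<81$ completes the proof.
\end{proof}

We turn to the theorem. The two largest values among the $w_i$ are equal, because the steepest pair contributes to both of its endpoints. So nothing is discarded when $s=2$, and it suffices to prove the general statement. Set $\theta=1/(2K+4)$ and assume the event of Lemma~\ref{lem:balls}, which does not involve the labels.

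Fix a labeling $y$, and let $G$ be given by \eqref{eq:pmse} for the whole sample. Let $k(t)=|\{i:w_i>t\}|$, so that
\begin{equation}\label{eq:layer}
\int_0^\infty k(t)\,dt=n\Lhat_y~.
\end{equation}
Let $T$ be the $s$-th largest $w_i$. The retained labels are $T$-Lipschitz, and discarding points only decreases the maximum in \eqref{eq:pmse}. Hence $\Lambda_f\le\min\{G,T\}$, and
\begin{equation}\label{eq:trunc}
\Lbar_f(\mu)\le\int_0^T\mu(G>t)\,dt~.
\end{equation}

Fix $t\in(0,T)$, so that $k(t)\ge s$. For distinct sample points $u,v$ put $R_{uv}=|y(u)-y(v)|/t$, and join them by an edge if $R_{uv}>\rho(u,v)$. There is at least one edge, and both endpoints of every edge have empirical slope greater than $t$. Scan the edges in order of decreasing $R_{uv}$, keeping an edge if it is disjoint from those already kept. This gives a matching $\{u_j,v_j\}_{j=1}^m$ with $1\le m\le k(t)/2$. Let $R_j=R_{u_jv_j}$ and $W=\bigcup_jB(u_j,2R_j)$. We claim that
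\begin{equation}\label{eq:sandwich}
\{G>t\}\subseteq W\subseteq\{G>t/5\}~.
\end{equation}
If $G(x)>t$, then $\rho(x,u)+\rho(x,v)<R_{uv}$ for some pair $u,v$, which must be an edge. This edge shares an endpoint, say $u$, with a kept edge $\{u_j,v_j\}$ for which $R_j\ge R_{uv}$. Then $\rho(x,u_j)\le\rho(x,u)+\rho(u,u_j)<2R_j$, so $x\in W$. For the second inclusion, any $z\in B(u_j,2R_j)$ has $\rho(z,u_j)+\rho(z,v_j)<5R_j$, while $|y(u_j)-y(v_j)|=tR_j$.

Since $G(X_i)=w_i$, \eqref{eq:sandwich} gives $n\mu_n(W)\le k(t/5)$. The map $m\mapsto m\ln(81n/m)$ is increasing on $(0,n]$. Using $m\le k(t)/2$ and $k(t)\ge s$ in Lemma~\ref{lem:balls}, we obtain
\[
(1-2\theta)\,n\mu(G>t)\le k(t)\Big(\frac12\ln\frac{162n}s+\frac1s\ln\frac1\delta\Big)+k(t/5)\ln\frac1\theta~.
\]
Integrating, by Eqs.~(\ref{eq:layer}) and~(\ref{eq:trunc}),
\[
\Lbar_f(\mu)\le\Big(1+\frac1{K+1}\Big)b\,\Lhat_y~,\qquad\text{where}\quad b=K+\tfrac12\ln162+5\ln(2K+4)~.
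\]
Finally, $2K+4\le4(K+1)$ gives $b\le K+5\ln(K+1)+9.5\le9.5(K+1)$. Hence $b+b/(K+1)\le K+5\ln(K+1)+19$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\kappa=\ln n+\ln\ln n-7$ if $s=0$, and $\kappa=\ln(n/s)-6$ otherwise. Put $M=\lceil n/\kappa\rceil$. For large $n$ we have $2\le\kappa\le2\ln n$, and consequently
\[
M\ge100~,\qquad\kappa-1\le n/M\le\kappa~,\qquad(1-1/M)^{n-2}\ge e^{-n/(M-1)}\ge e^{-\kappa-1}~.
\]
Place $M$ pairs $\{a_j,b_j\}$ on the line, with $\rho(a_j,b_j)=1$ and with different pairs at $\rho$-distance at least $n^2$. Let $\mu$ be uniform on these $2M$ points. Call a pair \emph{thin} if each of its points is sampled exactly once, and let $Z$ be the number of thin pairs.

A given pair is thin with probability $p=n(n-1)(2M)^{-2}(1-1/M)^{n-2}$. Thus, for large $n$,
\[
\E Z=Mp\ge\frac{(n-1)\kappa}8e^{-\kappa-1}\ge\frac{n\kappa e^{-\kappa}}{24}\ge16\max\{1,\kappa s\}~.
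\]
Two given pairs are both thin with probability
\[
n(n-1)(n-2)(n-3)(2M)^{-4}(1-2/M)^{n-4}\le p^2(1-1/M)^{-4}\le1.05\,p^2~.
\]
So $\mathrm{Var}(Z)\le\E Z+0.05(\E Z)^2$, and Chebyshev's inequality gives $\Pr[Z<\E Z/2]\le\frac14+\frac15<\frac12$. Assume from now on that $Z\ge8\max\{1,\kappa s\}$.

Label $b_j$ by $1$ for every thin pair, and label all other sample points by $0$. Then $w_i=1$ at the $2Z$ sample points in thin pairs, and $w_i\le n^{-2}$ elsewhere. Hence $0<\Lhat_y\le\frac{2Z}n(1+\frac1n)$. If $\sum_i|f(X_i)-y(X_i)|\le s$, then
\[
\Lbar_f(\mu)\ge\frac1M\sum_{j\text{ thin}}|f(b_j)-f(a_j)|\ge\frac{Z-s}M~.
\]
Therefore
\[
\frac{\Lbar_f(\mu)}{\Lhat_y}\ge\frac{\kappa-1}2\Big(1-\frac1{8\kappa}\Big)\Big(1-\frac1n\Big)\ge\frac\kappa2-1~,
\]
which gives both bounds. \qed

\subsection{Proof of Theorem~\ref{thm:banach}}

If $x$ is a sample point, then $I_\tau(x)=\{i:X_i=x\}$, so $f$ extends $y$. In this proof, a ball $B=B(c,R)$ always has a sample point as its center and a radius $R>0$. We write $N(B)=n\mu_n(B)$, and $\omega(B)$ for the diameter of the set of labels in $B$.

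We first claim that for all $x\ne z$ there is a ball $B=B(c,R)$ containing $x$ such that
\begin{equation}\label{eq:local}
\frac{\norm{f(x)-f(z)}}{\rho(x,z)}\le\frac{40\,\omega(B)\ln N(B)}R~.
\end{equation}
Let $\ell=\rho(x,z)$, let $c$ be a sample point nearest to $x$, and let $r=\rho(x,c)$. The distance from $z$ to the sample lies in $[r-\ell,r+\ell]$.

Suppose $\ell>r/4$. Every sample point used by $f(x)$ or $f(z)$ is within $\ell+3(r+\ell)\le16\ell$ of $x$, and so lies in $B=B(c,20\ell)$. Hence $\norm{f(x)-f(z)}\le\omega(B)$. If $\omega(B)>0$ then $2\ln N(B)\ge2\ln2>1$, and \eqref{eq:local} follows.

Suppose $\ell\le r/4$. Put $\eta=4\ell/r\le1$ and $B=B(c,5r)$, which contains $X_i$ for all $i\in I_4(x)$. For $\tau\in[2,3]$, the triangle inequality gives
\[
\emptyset\ne I_{\tau-\eta}(x)\subseteq I_\tau(z)\subseteq I_{\tau+\eta}(x)~,
\]
and the same inclusions hold with $I_\tau(x)$ in the middle. Let $\phi(\tau)=\ln|I_\tau(x)|$, which is nonnegative and nondecreasing on $[1,4]$. The total variation distance between the uniform distributions on $I_\tau(x)$ and $I_\tau(z)$ is at most
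\[
1-|I_{\tau-\eta}(x)|/|I_{\tau+\eta}(x)|\le\phi(\tau+\eta)-\phi(\tau-\eta)~.
\]
The integral of the right side over $[2,3]$ is at most $2\eta\phi(4)\le2\eta\ln N(B)$. Thus $\norm{f(x)-f(z)}\le2\eta\,\omega(B)\ln N(B)$, which is \eqref{eq:local}.

Now assume the event of Lemma~\ref{lem:balls} with $\theta=1/4$, and fix $t>0$. For each integer $j\ge0$ with $2^{j-1}\le\ln n$, let $\Bcal_j$ be the family of balls $B=B(c,R)$ with
\[
2^{j-1}\le\ln N(B)<2^j\qquad\text{and}\qquad\omega(B)/R>t/(40\cdot2^j)~.
\]
By \eqref{eq:local}, these families together cover $\{\Lambda_f>t\}$.

Consider a nonempty $\Bcal_j$. Its radii are bounded, so by the $5r$-covering lemma \citep[Theorem~1.2]{Heinonen} it has a disjoint subfamily whose fivefold dilations cover $\bigcup\Bcal_j$. The subfamily has distinct centers. Let $m$ be its size, and let $W$ be the union of the dilations. If $X_i\in B(c,5R)$ for some $B=B(c,R)\in\Bcal_j$, then some sample point within $6R$ of $X_i$ has a label at distance at least $\omega(B)/2$ from $y(X_i)$. So $w_i\ge\omega(B)/(12R)>t/(480\cdot2^j)$. With $k(\cdot)$ as in \eqref{eq:layer} and $k_j=k(t/(480\cdot2^j))$, we conclude that $n\mu_n(W)\le k_j$. By disjointness, also $m\le e^{-2^{j-1}}k_j$. Lemma~\ref{lem:balls} now gives
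\[
n\mu\Big(\bigcup\Bcal_j\Big)\le\Big(2e^{-2^{j-1}}\ln\frac{81n}\delta+3\Big)\,k\Big(\frac t{480\cdot2^j}\Big)~.
\]
Summing over $j$ and integrating over $t$,
\[
\Lbar_f(\mu)\le480\,\Lhat_y\sum_j2^j\Big(2e^{-2^{j-1}}\ln\frac{81n}\delta+3\Big)~.
\]
The series $\sum_j2^je^{-2^{j-1}}$ converges, and $\sum_j2^j\le4\ln n$ over our range of $j$. \qed

\end{document}
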